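# Nearly optimal adaptive parameters for the semi-exact primal-dual method on coercive problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-exact method of Bouchut and Maltese solves coercive convex problems, such as steady viscoplastic flows, with a variable parameter $r_k$. Their convergence theorem gives no rate for an adaptive $r_k$. We assume that a primal-dual solution exists, and we set the second parameter of the method to its main value, the coercivity constant $\mu$. The stability condition alone then implies a velocity error $o(k^{-1/2})$ and weak convergence of the whole sequence of stresses. Our main result concerns a new explicit update of $r_k$. For a given problem, consider the number of iterations in which the best stable parameter sequence starting from $r_0=\mu$ halves the dual gap, from the worst initial stress at a given level. We prove that the new update reaches any accuracy, up to a factor $10$, within an absolute constant times the sum of these numbers over the dyadic levels. No growth condition is assumed. In particular the velocity error is $O(1/k)$, and the primal-dual gap is $O(1/k^2)$ if the nonlinearity is strongly convex and Lipschitz on bounded sets. An infinite-dimensional example shows that this last bound fails for the original adaptive rule.

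**2020 Mathematics Subject Classification.** 65K15, 90C25, 76A05.

**Keywords.** Viscoplastic materials, semi-exact method, adaptive parameter, iteration complexity, primal-dual gap.

## 1. Introduction

A steady viscoplastic flow in a bounded domain $\Omega$, or one implicit time step of an unsteady flow, is described by

$$\alpha u-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(Du)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Here $u$ is the velocity, $Du$ its symmetric gradient, $\sigma$ the stress and $\alpha\ge0$. The potential $F$ is convex and has a kink at the origin. The stress is therefore not unique in the plugs, where $Du=0$, and duality methods can be slow.

Bouchut and Maltese [4] introduced for (1.1) the semi-exact method, in which each iteration costs one Laplace type problem. It has two parameters, $\overline\eta$ and $r_k$. We keep throughout their main choice $\overline\eta=\mu$, where $\mu>0$ is the coercivity constant. Their stability conditions then read $\mu\le r_{k+1}\le r_k+\mu$. Their main result [4, Theorems 2.6 and A.1] also requires either $r_k\to\infty$ or a margin in the upper bound. It states that the velocity converges, and that the stress is bounded and has only solutions as cluster points.

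A rate is obtained in [4] only for the fastest growth of $r_k$, which performs poorly in their tests. For their adaptive rule SEAR, the authors leave open whether one has the rates of the FISTA* method [21], namely $O(1/k)$ for the error and $O(1/k^2)$ for the primal-dual gap [4, Section 5].

Earlier work on related splitting methods treats acceleration and adaptivity separately. A linear growth of the parameter, fixed in advance, gives an error $O(1/k)$ [6, 8]. Adapting the parameter by balancing two residuals goes back to [13], and adaptive rules are usually analysed by requiring the changes of the parameter to be summable [11, 13, 17]. The rule of [1] relies instead on the monotonicity of the residual [14].

More is known for gradient methods, which can be applied to the dual problem. Restarts give the optimal rates under Hölder growth [19]. Recent methods obtain optimal rates without knowing the growth parameters [15, 16, 22], and [2] gives last-iterate bounds up to logarithms when the optimal value is known. The closest in spirit to our result is [16], which matches the oracle complexity of methods that know the smoothness and growth at every accuracy. In these works optimality is measured against a class of functions.

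Here we compare choices of $r_k$ on one fixed problem. Assuming coercivity and existence of a solution, we prove the following.

- Every stable sequence $r_k$ gives a velocity error $o(k^{-1/2})$ and weak convergence of the stress, with no further condition (Theorem 2.1). This covers SEAR.
- The spacing of the level sets of the dual functional bounds from below the worst-case number of iterations needed to halve the dual gap. This holds for every stable sequence with $r_0=\mu$, even one chosen with hindsight (Proposition 2.4).
- An explicit update of $r_k$ attains the sum of these lower bounds, up to an absolute constant in the iteration count and a factor $10$ in the accuracy (Theorem 3.1). This is our main result. The update uses two norms per iteration, and no function values or restarts.

Consequently, any power rate for the dual gap that such sequences achieve on a problem, uniformly over a ball of initial stresses, is also achieved by our update. The FISTA* rates follow too, the one for the primal-dual gap when the nonlinearity is strongly convex and Lipschitz on bounded sets (Corollary 3.5). Section 4 gives faster rates for discretized Bingham and Herschel–Bulkley laws. Appendix A shows that, in the Hilbert space setting of [4], the primal-dual gap of SEAR can stay above $ck^{-5/3}$.

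## 2. Semi-exact iteration with a variable parameter

### 2.1. Formulation

We use the setting of [4, Appendix A]. Let $V,M$ be real Hilbert spaces, and let $G:V\to M$ be bounded and linear with $\|Gu\|\ge c\|u\|$ for some $c>0$. Let $g,h$ be proper convex lower semi-continuous functions on $V$ and $M$. The problem is

$$-G^*\sigma\in\partial g(u),\qquad \sigma\in\partial h(Gu). \tag{2.1}$$

For (1.1) one takes $G=D$, $h(\gamma)=\int_\Omega F(\gamma)$ and $g(u)=\int_\Omega(\alpha|u|^2/2-f\cdot u)$. **In the whole paper we assume** that (2.1) has a solution $(\widehat u,\widehat\sigma)$, and that for some $\eta_c,\beta\ge0$

$$h-\frac{\eta_c}2\|\cdot\|^2\ \text{ and }\ g-\frac\beta2\|G\cdot\|^2\ \text{ are convex},\qquad \mu:=\eta_c+\beta>0. \tag{2.2}$$

The semi-exact iteration with $\overline\eta=\mu$ is

$$\begin{cases}\gamma_k=\big(\partial h+(r_k-\eta_c)\mathrm{Id}\big)^{-1}\big(\sigma_k+(r_k-\eta_c)Gu_k\big),\\ \sigma_{k+1}-\sigma_k=-\beta G(u_{k+1}-u_k)+r_k(Gu_{k+1}-\gamma_k),\\ -G^*\sigma_{k+1}\in\partial g(u_{k+1}).\end{cases}\tag{2.3}$$

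It is well defined for $r_k\ge\mu$, see [4, (A.12)]. The other choice recommended in [4], $\overline\eta=\eta_c>0$, amounts to taking $\beta=0$. We call $(r_k)$ *admissible* if

$$r_k\ge\mu,\qquad r_{k+1}\le r_k+\mu\qquad\text{for all }k\ge0. \tag{2.4}$$

We move all the coercivity to $h$ by setting $h_0=h+\frac\beta2\|\cdot\|^2$ and $g_0=g-\frac\beta2\|G\cdot\|^2$. Then $h_0$ is $\mu$-strongly convex and $g_0$ is convex. Define

$$\begin{gathered}s_k=\sigma_k+\beta Gu_k,\qquad \widehat s=\widehat\sigma+\beta G\widehat u,\qquad w_k=G(u_k-\widehat u),\qquad t_k=r_k-\mu,\\ p_k=Gu_{k+1}-\gamma_k,\qquad d_k=G(u_{k+1}-u_k),\qquad y_k=\mu p_k+t_kd_k.\end{gathered}\tag{2.5}$$

The iteration becomes

$$-G^*s_{k+1}\in\partial g_0(u_{k+1}),\qquad s_{k+1}-y_k\in\partial h_0(\gamma_k),\qquad s_{k+1}=s_k+r_kp_k. \tag{2.6}$$

The monotonicity of $\partial g_0$ gives

$$\langle p_k,d_k\rangle\le0\qquad\text{for }k\ge1. \tag{2.7}$$

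With $\widehat J=g_0(\widehat u)+h_0(G\widehat u)$, the *dual gap* is

$$\Phi(s)=h_0^*(s)+g_0^*(-G^*s)+\widehat J. \tag{2.8}$$

It is the sum of the Fenchel–Young gaps of $h_0$ at $(G\widehat u,s)$ and of $g_0$ at $(\widehat u,-G^*s)$. Hence $\Phi\ge0$, and $\widehat S=\{\Phi=0\}$ is the set of $s$ such that $(\widehat u,s-\beta G\widehat u)$ solves (2.1).

We shall follow the quantities

$$\begin{aligned}U_k&=\widehat J-g_0(u_{k+1})-h_0(\gamma_k)-\langle s_{k+1},p_k\rangle, & W_k&=U_k+\frac{\|y_k\|^2}{2\mu},\\ H_k&=W_k+\frac{r_k^2\|p_k\|^2}{2\mu}, & Z_k&=\max\Big(\frac\mu2\|w_k\|^2,H_k\Big),\end{aligned}\tag{2.9}$$

and

$$E_k=\|s_k-\widehat s\|^2+t_k^2\|w_k\|^2. \tag{2.10}$$

Up to a factor $2$, $E_k$ is the Lyapunov functional of [4]. The functional $H_k$ plays the role of the potential plus kinetic energy of inertial gradient methods [5]. We use $Z_k$ to measure the error.

Dividing $g,h,\sigma_k,r_k$ by $\mu$ reduces everything to $\mu=1$. The lemmas and proofs of Sections 2 and 3.1 use this normalization.

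### 2.2. Stability and convergence

**Theorem 2.1** (Convergence for every admissible sequence)**.** *Let $(r_k)$ satisfy* (2.4)*. Then $Z_k$ is nonincreasing, and*

$$\frac\mu2\|G(u_k-\widehat u)\|^2\le Z_k,\qquad \Phi(s_{k+1})+\frac{\|s_{k+1}-s_k\|^2}{2\mu}\le Z_k, \tag{2.11}$$

$$\sum_{k\ge1}Z_k\le\frac{4E_0}\mu. \tag{2.12}$$

*In particular $Z_k\le4E_0/(\mu k)$, $Z_k=o(1/k)$ and $\|u_k-\widehat u\|=o(k^{-1/2})$. Moreover $E_k$ is nonincreasing, and $\sigma_k$ converges weakly to some $\overline\sigma$ such that $(\widehat u,\overline\sigma)$ solves* (2.1)*.*

**Remark 2.2.** For $\overline\eta=\mu$, this removes from [4, Theorems 2.6 and A.1] the requirement that $r_k\to\infty$ or that a margin be kept. The parameter may drop by any amount at any time.

**Lemma 2.3.** *Let $e_k=r_kw_{k+1}-t_kw_k$. For $k\ge0$ and $s\in M$ one has*

$$U_k\le\Phi(s)+\langle s-s_{k+1},p_k\rangle, \tag{2.13}$$

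$$\Phi(s_{k+1})\le W_k,\qquad \tfrac12\|e_k\|^2\le W_k. \tag{2.14}$$

*For $k\ge1$ one has*

$$H_k\le W_{k-1}+\tfrac12t_k^2\|p_{k-1}\|^2. \tag{2.15}$$

**Proof.** To get (2.13), test the suprema that define $h_0^*(s)$ and $g_0^*(-G^*s)$ with $\gamma_k$ and $u_{k+1}$.

The gradient of $h_0^*$ is $1$-Lipschitz and equals $\gamma_k$ at $s_{k+1}-y_k$. Thus

$$h_0^*(s_{k+1})\le\langle s_{k+1},\gamma_k\rangle-h_0(\gamma_k)+\tfrac12\|y_k\|^2.$$

Since $g_0^*(-G^*s_{k+1})=-\langle s_{k+1},Gu_{k+1}\rangle-g_0(u_{k+1})$, the first part of (2.14) follows. Next let $z_k=\gamma_k-G\widehat u=w_{k+1}-p_k$, and note that

$$e_k=w_{k+1}+t_kd_k=w_k+r_kd_k=z_k+y_k. \tag{2.16}$$

The subgradient inequalities from (2.6), evaluated at $\widehat u$ and $G\widehat u$, add up to $U_k\ge\langle y_k,z_k\rangle+\frac12\|z_k\|^2$. This is the second part of (2.14).

For (2.15), omit the index $k$ and denote the index $k-1$ by a prime. Set $v=p-d$ and $q'=t'd'$. Then

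$$\gamma-\gamma'=p'-v,\qquad y'=p'+q',\qquad s_{k+1}-y=s_k+tv.$$

The strong monotonicity of $\partial h_0$ between $\gamma'$ and $\gamma$ therefore reads

$$\langle rv+q',\,p'-v\rangle\ge0. \tag{2.17}$$

We also have $g_0(u_{k+1})\ge g_0(u_k)-\langle s_k,d\rangle$ and $h_0(\gamma)\ge h_0(\gamma')+\langle s_k-y',p'-v\rangle+\frac12\|p'-v\|^2$. Adding these gives

$$U-U'\le-r\|p\|^2+\langle y',p'-v\rangle-\tfrac12\|p'-v\|^2=-r\|p\|^2+\tfrac12\|y'\|^2-\tfrac12\|q'+v\|^2. \tag{2.18}$$

Since $r=t+1$, expanding the squares and using (2.17) yields

$$\|q'+v\|^2+t^2\|p'\|^2-t^2\|v\|^2=\|tp'-rv-q'\|^2+2t\langle rv+q',p'-v\rangle\ge0.$$

Consequently

$$2(W-W')-t^2\|p'\|^2\le\|p+td\|^2-2r\|p\|^2-t^2\|p-d\|^2=-r^2\|p\|^2+2rt\langle p,d\rangle,$$

and (2.7) gives (2.15). ∎

**Proof of Theorem 2.1.** Since $t_k\le r_{k-1}$, (2.15) shows that $H_k$ is nonincreasing. The vector $w_{k+1}=(t_kw_k+e_k)/r_k$ is a convex combination of $w_k$ and $e_k$, so $\frac12\|w_{k+1}\|^2\le Z_k$ by (2.14). Hence $Z_{k+1}\le Z_k$. The bounds (2.11) also follow from (2.14).

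Let $\Theta_k=\langle\widehat s-s_{k+1},p_k\rangle-\langle e_k,z_k\rangle$. Writing $s_k=s_{k+1}-r_kp_k$ and $t_kw_k=r_kw_{k+1}-e_k$, we obtain

$$E_k=\|s_{k+1}-\widehat s\|^2+r_k^2\|w_{k+1}\|^2+\|e_k-r_kp_k\|^2+2r_k\Theta_k. \tag{2.19}$$

The subgradient inequalities at $\widehat u$ and $G\widehat u$ give $U_k+\frac12\|z_k\|^2\le\langle\widehat s-s_{k+1},p_k\rangle$. With (2.16) and (2.14), this implies

$$\Theta_k\ge W_k-\tfrac12\|e_k\|^2\ge0. \tag{2.20}$$

Thus $E_k$ is nonincreasing and $r_0^2\|w_1\|^2\le E_0$.

For $k\ge1$ set $\psi_k=g_0(\widehat u)-g_0(u_k)-\langle s_k,w_k\rangle$. The convexity of $g_0$ and (2.7) give

$$0\le\psi_k\le-\langle s_k-\widehat s,w_k\rangle,\qquad \psi_k-\psi_{k+1}\ge r_k\langle p_k,w_{k+1}\rangle\ge r_k\langle p_k,e_k\rangle.$$

Moreover, by strong monotonicity,

$$\Theta_0=\big(\langle s_1-y_0-\widehat s,z_0\rangle-\|z_0\|^2\big)-\langle s_1-\widehat s,w_1\rangle\ge\psi_1,$$

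so that $E_1+2\psi_1\le E_0$. For $k\ge1$, (2.19), (2.20) and $r_k\ge1$ yield

$$E_k-E_{k+1}\ge2H_k-2r_k\langle p_k,e_k\rangle\ge2H_k-2(\psi_k-\psi_{k+1}).$$

Summing, we get

$$2\sum_{k\ge1}H_k\le E_0. \tag{2.21}$$

To treat $w_k$, we use $t_{k+1}\le r_k$ and Young's inequality:

$$\frac{1+t_{k+1}}2\|w_{k+1}\|^2-\frac{t_k}2\|w_k\|^2\le\langle e_k,w_{k+1}\rangle\le2H_k+\frac14\|w_{k+1}\|^2.$$

Hence $\sum_{k\ge2}\|w_k\|^2\le2t_1\|w_1\|^2+4E_0\le6E_0$. Together with (2.21) and $\|w_1\|^2\le E_0$, this proves (2.12). The stated rates follow because $Z_k$ is nonincreasing.

We conclude with Opial's argument [18]. The sequence $s_k$ is bounded and $\Phi(s_k)\to0$, so its weak cluster points lie in $\widehat S$. Let $s',s''$ be two of them. The quantity (2.10) converges with either one in place of $\widehat s$. Taking the difference, $\langle s_k,s'-s''\rangle$ converges, which forces $s'=s''$. Thus $s_k$ converges weakly, and so does $\sigma_k=s_k-\beta Gu_k$. ∎

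### 2.3. A lower bound on the number of iterations

From now on we take $r_0=\mu$, the default value in [4]. For a given sequence $(r_k)$, the iterates then depend on the initial data only through $s_0$. Fix $R>0$ and let $B=\{s\in M;\ \|s-\widehat s\|\le R\}$. Since $E_k$ is nonincreasing, a run that starts in $B$ stays in $B$.

For $\varepsilon>0$, the *best halving time* $T(\varepsilon)$ is the smallest integer $T\ge1$ with the following property:

> For every $s_0\in B$ with $\Phi(s_0)\le\varepsilon$, there is an admissible sequence with $r_0=\mu$ such that $\min_{k\le T}\Phi(s_k)\le\varepsilon/2$.

The sequence may depend on the problem, on $\varepsilon$ and on $s_0$. We compare $T$ with the geometric quantity

$$\Lambda(\varepsilon)=\max\bigg(1,\ \sup_{s\in B,\ \Phi(s)\le\varepsilon}\frac{\operatorname{dist}\big(s,\{\Phi\le\varepsilon/2\}\big)}{\sqrt{2\mu\varepsilon}}\bigg). \tag{2.22}$$

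**Proposition 2.4** (Lower bound for each problem)**.** *For every admissible sequence with $r_0=\mu$ one has*

$$\|s_{k+1}-s_k\|^2\le2\mu H_k\le2\mu\Phi(s_0)\qquad\text{for all }k\ge0. \tag{2.23}$$

*Consequently $T(\varepsilon)\ge\Lambda(\varepsilon)$ for all $\varepsilon>0$.*

**Proof.** Since $r_0=1$, we have $y_0=p_0=s_1-s_0$ and $H_0=U_0+\|p_0\|^2$. Taking $s=s_0$ in (2.13) gives $H_0\le\Phi(s_0)$. As $H_k$ is nonincreasing and $W_k\ge0$, we get (2.23). If $\Phi(s_0)\le\varepsilon$, then $T$ iterations move $s_k$ by at most $T\sqrt{2\varepsilon}$, which proves the last claim. ∎

**Remark 2.5.** The same lower bound applies to FISTA* with step $\eta_c$, when $\beta=0$. One of its steps is a step (2.3) with $r=\mu$, started from $\widetilde s_k=s_k+\vartheta_k(s_k-s_{k-1})$, where $s_{-1}=s_0$. From (2.13) and (2.14) we recover the classical inequality

$$\Phi(s_{k+1})+\frac{\|s_{k+1}-s_k\|^2}{2\mu}\le\Phi(s_k)+\frac{\|\widetilde s_k-s_k\|^2}{2\mu}.$$

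Hence $\|s_{k+1}-s_k\|^2\le2\mu\Phi(s_0)$ for any coefficients $|\vartheta_k|\le1$, and in particular for any restart strategy.

## 3. Semi-exact method with balanced increments

### 3.1. The algorithm and its iteration count

We define the residual, and the share of it that is due to the velocity, by

$$\rho_k^2=\|p_k\|^2+\|d_k\|^2,\qquad \omega_k=\|d_k\|^2/\rho_k^2,$$

with $\omega_k=0$ if $\rho_k=0$. Our update is

$$r_{k+1}=\max\Big(\mu,\ r_k+\mu\Big(\frac14-\omega_k\Big)\Big). \tag{3.1}$$

It is admissible. When $\beta=0$, the value $\omega_k$ is a function of $r_k$ and of the ratio $\|\sigma_{k+1}-\sigma_k\|/\|d_k\|$ used by SEAR. The idea of balancing these two increments is thus taken from [4, 13]. The differences are that (3.1) decreases $r_k$ slowly, and that it does decrease it when the two parts of the residual are equal.

**Algorithm 1** (SEBI / Semi-Exact method with Balanced Increments)**.** *Input: $\eta_c,\beta$ satisfying* (2.2)*, and initial data $u_0,\sigma_0$.*

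(SEBI.0) *Set $k=0$ and $r_0=\mu$.*

(SEBI.1) *Compute $\gamma_k,u_{k+1},\sigma_{k+1}$ from* (2.3)*.*

(SEBI.2) *Compute $r_{k+1}$ from* (3.1)*.*

(SEBI.3) *Increase $k$ by one and return to* (SEBI.1)*.*

**Theorem 3.1** (Comparison with the best parameter sequences)**.** *There is an absolute constant $C_0$ such that the following holds for every problem satisfying the assumptions of Section 2.1. Run SEBI from $s_0\in B$. Let $\varepsilon_0>0$ satisfy $\varepsilon_0\ge\min\big(\Phi(s_0),R^2/(2\mu)\big)$, and set $\varepsilon_j=2^{-j}\varepsilon_0$. Then for every $J\ge1$,*

$$Z_k\le10\,\varepsilon_J\qquad\text{for all }\ k\ge C_0\sum_{j=0}^{J-1}\Lambda(\varepsilon_j). \tag{3.2}$$

*In particular this holds for all $k\ge C_0\sum_{j<J}T(\varepsilon_j)$. Moreover*

$$\rho_k\le\frac{114}{k-j}\sqrt{Z_j/\mu}\qquad\text{for all }k>j\ge0. \tag{3.3}$$

**Remark 3.2.** Taking $J=5$ and using Proposition 2.4, we obtain on each problem the two-sided bound

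$$\Lambda(\varepsilon)\le T(\varepsilon)\le(C_0+1)\sum_{j=0}^4\Lambda(2^{-j}\varepsilon).$$

One can also compare with complete runs. Suppose that from every point of $B$, some admissible sequence with $r_0=\mu$ reaches $\Phi\le\varepsilon_J$ within $T^*\ge1$ iterations. Then $T(\varepsilon_j)\le T^*$ for $j<J$, so SEBI satisfies $Z_k\le10\varepsilon_J$ for $k\ge C_0JT^*$. These comparisons involve a worst case over the initial stress. An individual run of another rule may be faster.

When $\rho_{k-1}>0$, we denote the relative decrease of the squared residual by

$$\delta_k=1-\rho_k^2/\rho_{k-1}^2.$$

**Lemma 3.3.** *For SEBI the residual $\rho_k$ is nonincreasing. For $k\ge1$ with $\rho_{k-1}>0$ one has*

$$\omega_{k-1}\le4r_k\delta_k, \tag{3.4}$$

$$\frac{U_k-U_{k-1}}{\rho_{k-1}^2}\le r_k(\omega_k+\omega_{k-1}-1)+2r_k\sqrt{\delta_k}+\frac12. \tag{3.5}$$

*For all $k\ge0$ one has*

$$U_k\ge-\tfrac12r_k^2\rho_k^2,\qquad r_k^2\rho_k^2\le10Z_k,\qquad Z_k\le2U_k+2r_k^2\rho_k^2. \tag{3.6}$$

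**Proof.** We keep the notation of the proof of Lemma 2.3, and set $\theta=t'/r$ and $\xi=\theta d'-(p'-v)$. Multiplying (2.17) by $2/r$ gives

$$\|v\|^2+\|\xi\|^2\le\|p'\|^2+\theta^2\|d'\|^2.$$

By (2.7) we have $\rho^2\le\|v\|^2$. By (3.1) we have $t'\le r-\frac14$, so that $1-\theta^2\ge1/(4r)$. Therefore

$$\rho^2+\|\xi\|^2+\frac{\|d'\|^2}{4r}\le\rho'^2.$$

This proves the monotonicity, (3.4), and $\|\xi\|^2\le\delta\rho'^2$.

In the middle expression of (2.18), split $y'=p'+t'd'$ and use $p'-v=\theta d'-\xi$. This gives

$$U-U'\le-r\|p\|^2+\tfrac12\|p'\|^2+r\|d'\|^2+r\|d'\|\,\|\xi\|.$$

Since $\|p\|^2/\rho'^2=(1-\delta)(1-\omega)\ge1-\omega-\sqrt\delta$, we obtain (3.5).

Finally, $\|y_k\|^2\le(1+t_k^2)\rho_k^2\le r_k^2\rho_k^2$. Thus $0\le W_k\le U_k+\frac12r_k^2\rho_k^2$, which contains the first part of (3.6). By (2.16) and (2.14),

$$r_k\|d_k\|\le\|e_k\|+\|w_k\|\le2\sqrt{2Z_k}.$$

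With $r_k^2\|p_k\|^2\le2Z_k$, this gives the second part. The same two relations show that $\frac12\|w_k\|^2\le2W_k+r_k^2\rho_k^2$. The right-hand side also bounds $H_k$, which gives the third part. ∎

The next lemma bounds the number of iterations by a weighted sum of the relative decreases of the residual.

**Lemma 3.4.** *Let $n\ge1$ with $\rho_n>0$, let $c\in\mathbb R$, and set $\nu_k=(U_k-c)/\rho_k^2$. Suppose that there are numbers $\ell_k\ge1$ such that*

$$-\tfrac34r_k^2\le\nu_k\le\ell_k(r_k+\ell_k)\qquad\text{for }1\le k\le n. \tag{3.7}$$

*Then $n\le C_1(\ell_1+\Sigma)$, where $\Sigma=\sum_{k=2}^n\delta_k\ell_k$ and $C_1$ is an absolute constant.*

**Proof.** Consider

$$X_k=r_{k+1}^2+r_{k+1}\omega_k+\nu_k.$$

By (3.1),

$$r_{k+1}^2\le\big(r_k+\tfrac14-\omega_k\big)^2+1\le r_k^2+r_k\big(\tfrac12-2\omega_k\big)+2.$$

The left-hand side of (3.5) equals $(1-\delta_k)\nu_k-\nu_{k-1}$. When we add the two estimates, the terms $r_k\omega_k$ and $r_k\omega_{k-1}$ cancel:

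$$X_k-X_{k-1}\le-\frac{r_k}2+(r_{k+1}-r_k)\omega_k+2r_k\sqrt{\delta_k}+\delta_k\nu_k+\frac52.$$

Using $2\sqrt\delta\le\frac14+4\delta$, and writing $\nu^+=\max(\nu,0)$, we get

$$X_k-X_{k-1}\le-\frac{r_k}4+\delta_k(4r_k+\nu_k^+)+3. \tag{3.8}$$

Since $-\frac34\le r_{k+1}-r_k\le\frac14$, the lower bound in (3.7) implies

$$\tfrac18r_k^2+\nu_k^+\le X_k+5\le8r_k^2+\nu_k^+.$$

Let $A=864$ and $\Psi_k=(X_k+5+A^2)^{1/2}$. Then $\Psi_k\ge A$ and $\Psi_k\ge\frac14\big(r_k+\sqrt{\nu_k^+}\big)$. The function $\nu\mapsto\nu/(r_k+\sqrt\nu)$ is increasing, so (3.7) gives $\nu_k^+/\Psi_k\le4\ell_k$. Dividing (3.8) by $\Psi_k+\Psi_{k-1}$, we find for $2\le k\le n$

$$\Psi_k-\Psi_{k-1}\le-\frac{r_k}{4(\Psi_k+\Psi_{k-1})}+20\delta_k\ell_k+\frac3A. \tag{3.9}$$

Call $k\in\{2,\dots,n\}$ *high* if $r_k\ge A\ell_k$, and let $n_+$ be the number of high indices. For such an index, $\Psi_k\le4r_k$. If $\Psi_{k-1}\le\Psi_k+r_k$, the first term on the right of (3.9) is at most $-1/36$. Otherwise $\Psi_k-\Psi_{k-1}\le-1$. Summing over all $k$ therefore yields

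$$\Psi_n+\frac{n_+}{36}\le\Psi_1+20\Sigma+\frac{3n}A. \tag{3.10}$$

On the other hand, $r_k-r_{k-1}\ge\frac14-\omega_{k-1}$. We bound $\omega_{k-1}$ by $1$ if $k$ is high, and by $4A\delta_k\ell_k$ otherwise, using (3.4). Summing, and then using $r_n\le4\Psi_n$ and (3.10), we obtain

$$\frac n4\le r_n+n_++4A\Sigma\le36\Psi_1+(720+4A)\Sigma+\frac n8.$$

Since $r_1\le5/4$, $\Psi_1$ is at most an absolute constant times $\ell_1$. ∎

**Proof of Theorem 3.1.** We first check that $Z_1\le\varepsilon_0$. Since $w_1=e_0$, (2.14) and (2.23) give $Z_1\le\Phi(s_0)$. The bounds (2.21) and $\|w_1\|^2\le E_0\le R^2$ give $Z_1\le R^2/2$.

Let $n\ge1$ satisfy $Z_n>10\varepsilon_J$. We must bound $n$. Note that $\rho_n>0$, since otherwise (2.13) with $s=\widehat s$ and (3.6) would give $Z_n=0$. We apply Lemma 3.4 with $c=\varepsilon_J$.

*The lower bound in (3.7).* It is clear when $U_k\ge\varepsilon_J$. Otherwise (3.6) and $Z_k>10\varepsilon_J$ imply $\varepsilon_J\le\frac14r_k^2\rho_k^2$. With $U_k\ge-\frac12r_k^2\rho_k^2$, this gives $\nu_k\ge-\frac34r_k^2$.

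*The upper bound in (3.7).* Split $\{1,\dots,n\}$ into the intervals

$$I_i=\{k;\ \varepsilon_{i+1}<Z_k\le\varepsilon_i\},\qquad 0\le i<J,$$

some of which may be empty, and let $n_i$ be the size of $I_i$. Define

$$a_i=\sqrt2\sum_{j=i}^{J-1}2^{(i-j)/2}\Lambda(\varepsilon_j)\ge1,\qquad a=\sum_{i<J}a_i\le5\sum_{j<J}\Lambda(\varepsilon_j).$$

For $k\in I_i$ set $\tau_k=\sqrt{\varepsilon_i}/\rho_k$. This is nondecreasing on $I_i$.

For such $k$ we have $s_{k+1}\in B$ and $\Phi(s_{k+1})\le\varepsilon_i$. Project $s_{k+1}$ successively on the closed convex sets $\{\Phi\le\varepsilon_j\}$, for $j=i+1,\dots,J$. These sets contain $\widehat s$, so the projections stay in $B$. By (2.22) we reach a point $s$ with $\Phi(s)\le\varepsilon_J$ and $\|s-s_{k+1}\|\le a_i\sqrt{\varepsilon_i}$. Then (2.13) gives

$$\nu_k\le a_i\tau_k. \tag{3.11}$$

By (3.6) we have $r_k^2\le10\tau_k^2$, and also

$$\tfrac25\varepsilon_i\le Z_k-2\varepsilon_J\le2(\nu_k+r_k^2)\rho_k^2.$$

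The latter implies $\tau_k^2\le5(a_i\tau_k+r_k^2)$. Hence

$$\frac{r_k}4\le\tau_k\le5(a_i+r_k). \tag{3.12}$$

Let $k_i$ be the first element of $I_i$, and set

$$b_i=\max(a_i,r_{k_i}),\qquad \ell_k=10\,a_i\sqrt{\tau_k/b_i}\quad\text{for }k\in I_i.$$

If $b_i=a_i$, then $\ell_k^2=100a_i\tau_k\ge\max(1,\nu_k)$. If $b_i=r_{k_i}$, then $\tau_k\ge\tau_{k_i}\ge b_i/4$, so $\ell_k\ge5a_i$. In that case (3.11) and (3.12) give $\nu_k\le5a_i(a_i+r_k)\le\ell_k(\ell_k+r_k)$. In both cases $\ell_k\ge1$ and (3.7) holds.

*Summation.* For $k\in I_i$ with $k>k_i$ we have $\ell_{k-1}=(1-\delta_k)^{1/4}\ell_k$, hence $\delta_k\ell_k\le4(\ell_k-\ell_{k-1})$. By (3.12) and (3.1), $\tau_k\le10(b_i+n_i)$ on $I_i$. Therefore

$$\ell_{k_i}+\sum_{k\in I_i,\ k>k_i}\delta_k\ell_k\le4\max_{k\in I_i}\ell_k\le128\big(a_i+\sqrt{a_in_i}\big).$$

We sum over $i$, using $\delta_{k_i}\le1$ and the Cauchy–Schwarz inequality. Lemma 3.4 then gives

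$$n\le128\,C_1\big(a+\sqrt{an}\big).$$

So $n$ is at most an absolute constant times $a$, which proves (3.2). The statement with $T$ follows from Proposition 2.4.

*The residual.* Let $n>j$ with $\rho_n>0$, and set $Q=\sqrt{10Z_j}$. For $j<k\le n$ we have $r_k\le Q/\rho_k$ by (3.6), and $\delta_k\le2(1-\rho_k/\rho_{k-1})$. By (3.1) and (3.4),

$$r_k-r_{k-1}\ge\frac14-4r_k\delta_k\ge\frac14-8Q\Big(\frac1{\rho_k}-\frac1{\rho_{k-1}}\Big).$$

Summing gives $(n-j)/4\le9Q/\rho_n$, and (3.3) follows. ∎

### 3.2. Convergence rates

For the iterates (2.3), the primal-dual gap of [4, (A.3)] reduces to

$$pdg_k=h(Gu_k)+h^*(\sigma_k)-\langle\sigma_k,Gu_k\rangle,\qquad k\ge1.$$

**Corollary 3.5** (Rates for SEBI)**.** *Run SEBI from $s_0\in B$.*

(i) *There is an absolute constant $C$ such that $Z_k\le CR^2/(\mu k^2)$ for all $k\ge1$.*

(ii) *Let $K,b>0$. Suppose that from every point of $B$, some admissible sequence with $r_0=\mu$ achieves $\Phi(s_k)\le Kk^{-b}$ for all $k\ge1$. Then SEBI satisfies $Z_k=O(k^{-b})$.*

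(iii) *Suppose that for some $m\ge2$ and $K>0$,*

$$\operatorname{dist}(s,\widehat S)^m\le K\Phi(s)\qquad\text{for all }s\in B. \tag{3.13}$$

*If $m>2$, then $Z_k=O(k^{-2m/(m-2)})$. If $m=2$, then $Z_k\le20\,\varepsilon_0\,2^{-k/(C_0\Lambda_0)}$ for $k\ge1$, where $\Lambda_0=\max\big(1,\sqrt{K/(2\mu)}\big)$.*

(iv) *Suppose that $Z_k=O(k^{-2a})$ with $a\ge1$. Then $\|u_k-\widehat u\|=O(k^{-a})$. If $a>1$, then $\|\sigma_k-\overline\sigma\|=O(k^{1-a})$. If $\eta_c>0$ and $h$ is Lipschitz on bounded sets, then $pdg_k=O(k^{-a-1})$. When $Z_k$ converges linearly, so do these quantities, under the same assumption for $pdg_k$.*

**Proof.** For (i), take $\varepsilon_0=R^2/(2\mu)$. Then $\Lambda(\varepsilon_j)\le2^{j/2}$, and (3.2) gives the result. For (ii), we have $T(\varepsilon)\le1+(2K/\varepsilon)^{1/b}$, so the sum in (3.2) is $O(2^{J/b})$. For (iii), we use in the same way

$$\Lambda(\varepsilon)\le\max\big(1,(K\varepsilon)^{1/m}/\sqrt{2\mu\varepsilon}\big).$$

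The first two claims of (iv) follow from (2.11), by summing $\|s_{j+1}-s_j\|$ over $j\ge k$ for the second. For the third, (2.6) gives $\sigma_{k+1}-\eta_cp_k-t_kd_k\in\partial h(\gamma_k)$, and $\nabla h^*$ is $1/\eta_c$-Lipschitz. Thus

$$pdg_{k+1}\le h(Gu_{k+1})-h(\gamma_k)-\langle\sigma_{k+1},p_k\rangle+\frac{\|\eta_cp_k+t_kd_k\|^2}{2\eta_c}\le L\rho_k+\frac{5\mu}{\eta_c}Z_k, \tag{3.14}$$

where we used (3.6). Here $L$ is $\sup_k\|\sigma_{k+1}\|$ plus a Lipschitz constant of $h$ on a ball containing all $Gu_{k+1}$ and $\gamma_k$. We conclude by (3.3) with $j=\lfloor k/2\rfloor$. ∎

The exponents in (iii) are the known ones for restarted accelerated gradient methods [19]. Statement (ii) needs no growth assumption.

## 4. Bingham and Herschel–Bulkley laws

We return to (1.1) with

$$F(\gamma)=\sigma_{yield}|\gamma|+\frac\eta2|\gamma|^2+\frac\kappa{n+1}|\gamma|^{n+1},$$

where $\sigma_{yield}>0$, $\eta,\kappa\ge0$, $0<n<1$ and $\eta+\alpha>0$. We use the P1/P0 spaces $V=V_h$ and $M=M_h$ of [4, Section 2.2], with their $L^2$ norms. Then (2.2) holds with $\eta_c=\eta$ and $\beta=\alpha/\lambda_{max}$, where $\|Dv\|^2\le\lambda_{max}\|v\|^2$ on $V_h$. A discrete solution exists by [4, Proposition B.1]. We identify $f$ with its projection on $V_h$.

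**Theorem 4.1** (Rates for the P1/P0 problem)**.** *SEBI has the following properties.*

(i) *If $\eta>0$, $u_0=0$ and $\sigma_0=0$, then $\|D(u_k-\widehat u)\|\le C/k$ and $pdg_k\le C/k^2$, with $C$ independent of the mesh.*

(ii) *If $\kappa=0$ or $n$ is rational, then for each mesh, load and initial datum there is $\epsilon>0$ such that $\|u_k-\widehat u\|=O(k^{-1-\epsilon})$ and $\|\sigma_k-\overline\sigma\|=O(k^{-\epsilon})$.*

(iii) *Fix the mesh. For almost every $f\in V_h$, the velocity and the stress converge linearly if $\kappa=0$. If $\kappa>0$, then for almost every $f\in V_h$,*

$$\|u_k-\widehat u\|=O\big(k^{-\frac{1+n}{1-n}}\big),\qquad \|\sigma_k-\overline\sigma\|=O\big(k^{-\frac{2n}{1-n}}\big).$$

**Remark 4.2.** For the exponent $n=1/2$ used in [4], (iii) gives a velocity error $O(k^{-3})$. The constants in (ii) and (iii) depend on the mesh. The proof of (iii) goes through strict complementarity, a familiar route to linear convergence of splitting methods, see for example [9].

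**Proof.** (i) Testing the discrete equation with $\widehat u$ bounds $\|D\widehat u\|$ independently of the mesh, and the constitutive law then bounds $\|\widehat\sigma\|$. The Poincaré–Korn inequality bounds $\beta$. Thus $R=\|\widehat s\|$, $\mu$, $1/\mu$ and the constant $L$ in (3.14) are bounded independently of the mesh. We apply Corollary 3.5 (i) and (iv).

(ii) The function $\Phi$ is semialgebraic. Since $g_0$ is a convex quadratic and $h_0^*$ is finite, the domain of $\Phi$ is an affine subspace, on which $\Phi$ is continuous. We use Łojasiewicz's inequality [3, Corollary 2.6.7]: if $\varphi_1,\varphi_2$ are continuous and semialgebraic on a compact semialgebraic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^m\le K|\varphi_1|$ for some $m$ and $K$. Applied on $B\cap\operatorname{dom}\Phi$, it gives (3.13) for some $m>2$. Corollary 3.5 (iii) and (iv) conclude.

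(iii) For a convex function on a finite-dimensional space, the union of the relative boundaries of its subdifferentials is Lebesgue null [10, Theorem 3.3]. We apply this to $v\mapsto\frac\alpha2\|v\|^2+h(Gv)$. Linear maps commute with relative interiors, so for almost every $f$,

$$f\in\alpha\widehat u+G^*\operatorname{ri}\partial h(G\widehat u).$$

Hence there is $s^\circ\in\widehat S$ with $|s^\circ_K|<\sigma_{yield}$ on every plug cell $K$, that is, every cell where $D\widehat u=0$. We have $\widehat S=\mathcal A\cap\mathcal C$, where

$$\mathcal A=\{s;\ G^*s=G^*s^\circ,\ s_K=s_K^\circ\text{ outside the plug}\},\qquad \mathcal C=\{s;\ |s_K|\le\sigma_{yield}\text{ in the plug}\}.$$

The set $\mathcal C$ contains a ball of radius $\varrho>0$ around $s^\circ$. If $s'\in\mathcal A$ is at distance $\delta$ from $\mathcal C$, then $(\varrho s'+\delta s^\circ)/(\varrho+\delta)\in\mathcal A\cap\mathcal C$. Taking for $s'$ the projection of $s\in B$ on $\mathcal A$, we deduce

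$$\operatorname{dist}(s,\widehat S)\le C\Big(\|G^*(s-s^\circ)\|+\sum_{K\text{ not plug}}|s_K-s_K^\circ|+\sum_{K\text{ plug}}(|s_K|-\sigma_{yield})_+\Big). \tag{4.1}$$

Now $\Phi(s)$ is the sum of the Fenchel–Young gap of $g_0$ and of those of $F_0=F+\frac\beta2|\cdot|^2$ on the cells. Let $m=2$ if $\kappa=0$, and $m=1+1/n$ otherwise. We bound these gaps from below for $s\in B$.

- Since $g_0$ is quadratic, its gap is at least $c\|G^*(s-s^\circ)\|^2$.
- Outside the plug, $F_0$ is $C^2$ near $D\widehat u_K$. Testing $F_0^*(s_K)$ with $D\widehat u_K+\epsilon(s_K-s_K^\circ)$, for small fixed $\epsilon$, gives the lower bound $c|s_K-s_K^\circ|^2$.
- In the plug the gap is $F_0^*(s_K)$. Since $F_0(\gamma)\le\sigma_{yield}|\gamma|+C|\gamma|^{m/(m-1)}$ for $|\gamma|\le1$, it is at least $c(|s_K|-\sigma_{yield})_+^m$.

With (4.1) this proves (3.13). Corollary 3.5 gives the stated rates. ∎

## 5. Conclusion

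For $\overline\eta=\mu$, the semi-exact method has a second Lyapunov functional $H_k$, which decreases under the stability condition of [4]. It gives a rate for every admissible sequence. When $r_0=\mu$, it also limits the speed of the stress, and so gives a lower bound for the halving time on each problem. The update (3.1) attains the sum of these lower bounds up to absolute constants.

The constant $C_0$ has not been optimized, and we report no numerical tests. The comparison does not cover other values of $\overline\eta$, larger values of $r_0$, or the linearized correction of [4]. For SEAR itself, Theorem 2.1 gives a velocity error $o(k^{-1/2})$, and Appendix A excludes a general $O(1/k^2)$ bound for the gap. We do not know whether its velocity error is always $O(1/k)$.

## Appendix A. A slow example for the SEAR algorithm

For $\eta_c=\overline\eta=1$ and $\beta=0$, SEAR with its default parameters is given by $r_0=1$ and

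$$r_{k+1}=\max\Big(1,\ \min\Big(r_k+\frac34,\ \frac{r_k\|p_k\|}{\|d_k\|}\Big)\Big). \tag{A.1}$$

**Proposition A.1.** *There is an infinite-dimensional problem* (2.1) *that has a solution, with $\eta_c=1$, $\beta=0$ and $h$ Lipschitz on bounded sets, and there are initial data, such that SEAR satisfies*

$$pdg_k\ge\Phi(\sigma_k)\ge ck^{-5/3}$$

*for some $c>0$ and all large $k$.*

On the same problem SEBI has $pdg_k=O(k^{-2})$, by Corollary 3.5. The construction uses pairs of lines at small angles, as in [7], and Gegenbauer polynomials, as in the study of accelerated linear iterations [12]. The additional point is to keep the feedback in (A.1) from ever limiting $r_k$.

**Proof.** We compute the iterates for $r_k=1+3k/4$, and then check that (A.1) produces this sequence.

*The problem.* Let $\zeta_k=(k+1)^{-25/12}$ and $\varsigma_k=\sum_{j\ge k}r_j\zeta_j<\infty$. Both sequences decrease to $0$. By interpolation there is an even convex Lipschitz function $\chi\in C^1(\mathbb R)$ with $\chi(0)=0$ and $\chi'(\zeta_k)=\varsigma_{k+1}$. Take

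$$V=L^2(0,\pi/2),\qquad M=L^2\big((0,\pi/2);\mathbb R^2\big)\times\mathbb R,\qquad Gu=((u,0),0),\qquad g=0,$$

$$h(\gamma,\zeta)=\frac12\|\gamma\|^2+\int_0^{\pi/2}\big|\gamma(\theta)\cdot(-\sin\theta,\cos\theta)\big|\,d\theta+\frac{\zeta^2}2+\chi(\zeta).$$

Then $(0,0)$ is a solution. We start from $u_0=0$ and $\sigma_0=((0,\epsilon),\varsigma_0)$, with $0<\epsilon\le1$.

*The iterates.* In the scalar component, the stress is $\varsigma_k$ and the strain rate is $\zeta_k$. This component contributes $\zeta_k^2$ to $\|p_k\|^2$, and nothing to $d_k$.

In the first component, the stress has the form $(0,\phi_k)$. As long as $\phi_k^2+t_k^2u_k^2\le1$ pointwise, the strain rate is $\Gamma_k(\cos\theta,\sin\theta)$, where

$$r_k\Gamma_k=t_ku_k\cos\theta+\phi_k\sin\theta,\qquad u_{k+1}=\Gamma_k\cos\theta,\qquad \phi_{k+1}=\phi_k-r_k\Gamma_k\sin\theta. \tag{A.2}$$

These formulas give $\phi_{k+1}^2+r_k^2u_{k+1}^2=\cos^2\theta\,(\phi_k^2+t_k^2u_k^2)$. The pointwise condition therefore holds for all $k$.

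Let $P_k^\lambda$ be the Gegenbauer polynomial normalized by $P_k^\lambda(1)=1$, with $P_{-1}^\lambda=0$. The relations of [20, Section 4.7] give

$$P_k^\lambda-xP_{k+1}^\lambda=\frac{k+2\lambda+1}{2\lambda+1}(1-x^2)P_k^{\lambda+1},\qquad P_k^\lambda+\frac{kx}{2\lambda+1}P_{k-1}^{\lambda+1}=\frac{k+2\lambda+1}{2\lambda+1}P_k^{\lambda+1}.$$

Fix $\lambda=1/6$, so that $t_k=k/(2\lambda+1)$, and evaluate the polynomials at $\cos\theta$. The solution of (A.2) is

$$\phi_k=\epsilon\cos^k\theta\,P_k^\lambda,\qquad \Gamma_k=\epsilon\sin\theta\cos^k\theta\,P_k^{\lambda+1}.$$

The first relation, with $\lambda+1$ in place of $\lambda$, gives for $k\ge1$

$$u_{k+1}-u_k=-\epsilon\,\frac{k+2\lambda+2}{2\lambda+3}\sin^3\theta\cos^k\theta\,P_{k-1}^{\lambda+2}.$$

*Asymptotics.* For fixed $\nu>0$ we have $|P_n^\nu|\le1$ on $[-1,1]$. By [20, Theorem 8.21.13], uniformly for $1/n\le\theta\le\pi/2$,

$$P_n^\nu(\cos\theta)=\frac{A_\nu}{(n\sin\theta)^\nu}\Big(\cos\big((n+\nu)\theta-\tfrac{\nu\pi}2\big)+O\Big(\frac1{n\sin\theta}\Big)\Big),\qquad A_\nu=\frac{2^\nu\,\Gamma(\nu+\frac12)}{\sqrt\pi}.$$

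Let $\mathcal I_k=\int_0^{\pi/2}\cos^{2k}\theta\sin^{5/3}\theta\,d\theta$, which is of exact order $k^{-4/3}$. For $j\in\{0,1,2\}$ and $n\in\{k-1,k\}$ we claim that

$$\int_0^{\pi/2}\cos^{2k}\theta\,\sin^{2+2j}\theta\,\big(P_n^{\lambda+j}\big)^2d\theta=\frac12A_{\lambda+j}^2\,k^{-1/3-2j}\big(\mathcal I_k+O(k^{-11/6})\big). \tag{A.3}$$

Indeed, after factoring out $k^{-1/3-2j}$ there are three errors.

- The range $\theta<1/n$ contributes $O(k^{-8/3})$.
- The remainder in the expansion contributes $O\big(k^{-1}\int\cos^{2k}\theta\sin^{2/3}\theta\,d\theta\big)=O(k^{-11/6})$.
- The oscillating part of the squared cosine is integrated against a unimodal weight with maximum $O(k^{-5/6})$. One integration by parts bounds it by $O(k^{-11/6})$.

*The rule.* Since $A_{\lambda+2}=(2\lambda+3)A_{\lambda+1}$, the cases $j=1,2$ of (A.3) show that both $\|p_k\|^2-\zeta_k^2$ and $\|d_k\|^2$ are equal to

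$$\epsilon^2\Big(\tfrac12A_{\lambda+1}^2k^{-7/3}\mathcal I_k+O(k^{-25/6})\Big).$$

As $r_{k+1}/r_k=1+O(1/k)$, there is $C$ independent of $\epsilon$ such that for all $k\ge0$,

$$\Big(\frac{r_{k+1}}{r_k}\Big)^2\|d_k\|^2-\|p_k\|^2\le(C\epsilon^2-1)(k+1)^{-25/6}.$$

Choose $\epsilon$ with $C\epsilon^2\le1$. Then $r_k\|p_k\|/\|d_k\|\ge r_k+\frac34$ for all $k$. By induction, (A.1) generates $r_k=1+3k/4$.

Finally, $h\ge0$ and $G^*\sigma_k=0$, so

$$pdg_k\ge h^*(\sigma_k)=\Phi(\sigma_k)\ge\frac12\int_0^{\pi/2}\phi_k^2\sin^2\theta\,d\theta.$$

By (A.3) with $j=0$, the last integral is of exact order $k^{-5/3}$. ∎
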